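\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}

\title{Multi-level Analysis with Non-negative Mother Wavelets\\
in $L^p(\R^d)$ for $d\ge 2$ and $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical mother wavelets have integral zero, so they cannot build an image from non-negative pieces. We show that in dimension $d\ge2$ a wavelet basis can nevertheless be non-negative. We construct $2^d-1$ bounded probability densities whose dyadic dilates and integer translates form, in one fixed order, a Schauder basis of $L^p(\R^d)$ for all $1<p<\infty$ at once. The expansion converges unconditionally across levels, and the levels satisfy a Littlewood--Paley inequality. The basis as a whole is conditional and its coefficients may be negative; neither feature can be avoided. The generators are discontinuous, vanish outside the column $[0,1)^{d-1}\times\R$, and are bounded by $|y|^{-1+o(1)}$ along it. Both the range of $p$ and this exponent are optimal.
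\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification}: 42C40, 46B15, 42B25, 15A23.}

\noindent{\footnotesize{\bf Keywords}: Non-negative basis, Multi-level analysis, Mother wavelet, Schauder basis, Littlewood--Paley theory}

\section{Introduction to Non-negative Multi-level Bases}\label{sec1}

Non-negative building blocks are valued in imaging because each of them can be read as a part of the picture \cite{LS}. Wavelets have a different merit: a few fixed functions, dilated and translated, split every image uniquely and stably into details of different sizes \cite{Dau}. Chow, Ito and Zou \cite{CIZ} sought to have both. They observed that the mother wavelet of a multi-resolution analysis has integral zero and hence changes sign. In its place they proposed a multi-level analysis (MLA), in which an image is averaged onto coarser grids and a non-negative factorization is computed on each grid. The resulting factors depend on the image, and the levels are separate approximations rather than the terms of one expansion. This leaves open the question behind their proposal: can the dilates and translates of finitely many fixed non-negative functions be a basis?

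Two known results suggest that they cannot. Powell and Spaeth \cite{PS} proved that $L^p$ has no unconditional basis of non-negative functions. Filippov and Oswald \cite{FO}, and Bui and Laugesen \cite{BL}, proved that under a mild size condition the fine levels of a generator with non-zero integral already span $L^p$, so that the coarse levels are redundant.

On the other hand, conditional non-negative bases do exist. They were constructed by Johnson and Schechtman \cite{JS} for $p=1$ and by Freeman, Powell and Taylor \cite{FPT} for $p=2$. The remaining exponents were settled only recently, by Freeman, Liehr and Taylor \cite{FLT}, who also study bases of translates. Schauder frames of translates of a non-negative function, whose expansions need not be unique, were obtained in \cite{FPT,LT}. To our knowledge none of these constructions gives a wavelet basis.

We answer the question affirmatively in every dimension $d\ge2$, with the usual number $2^d-1$ of generators. Writing points as $(x,y)\in\R^{d-1}\times\R$, we put
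\begin{equation}\label{affine}
f_{j,k,l}(x,y):=f(2^jx-k,\,2^jy-l),\qquad j,l\in\Z,\quad k\in\Z^{d-1}.
\end{equation}
Our main result, Theorem \ref{main}, provides bounded probability densities $\Psi^1,\dots,\Psi^{2^d-1}$ such that the functions $\Psi^q_{j,k,l}$, in an explicit order, are a Schauder basis of $L^p(\R^d)$ for every $1<p<\infty$. Neither the functions nor the order depends on $p$. If $f_j$ is the part of the expansion of $f$ on level $j$, then $\sum_jf_j$ converges unconditionally and
\begin{equation}\label{LPmain}
\|f\|_p\asymp\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_p .
\end{equation}
For images, three non-negative mother wavelets therefore suffice. The construction uses one variable to steer the others and does not cover $d=1$.

The obstacle is that a long sum of translates of a non-negative function normally resembles a constant, so fine levels imitate coarse ones. Our generators have tails that become thinner in $x$ as they extend in $y$, and long sums of their translates concentrate on small sets. To make room for such tails, we first build a signed basis in which the frequency in $y$ selects the pixel size in $x$. We then add majorants to the signed generators and show that this amounts to applying an invertible operator $I+T$.

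Two difficulties arise from the range of $p$. First, for $p\ne2$, uniform bounds for the partial sums on single levels do not control the partial sums on many levels, so we need vector-valued estimates. Second, $T$ is not small, and our bounds for it deteriorate as $p\to1$ or $p\to\infty$. We insert rapid oscillations which make $T$ triangular, so that its Neumann series converges for every $p$ regardless of its norm.

Several ingredients come from earlier work. The use of a conditional system to absorb a majorant is an idea of \cite{FPT}, and conditional bases of integer translates for their own span were studied in \cite{NS}. Our sorting of pixels into levels is the lazy wavelet transform of \cite{Sw}. Iterated lacunary decompositions are due to Sj\"ogren and Sj\"olin \cite{SS}. Interpolating $L^2$ decay against a crude $L^p$ bound is a standard device; see, e.g., \cite{DR}.

The rest of the paper has four parts. Section \ref{sec2} sets up the decomposition into pixels and frequency cells. Section \ref{sec3} introduces the signed generators and bounds their partial sums. Section \ref{sec4} constructs the non-negative generators and proves the main theorem. Section \ref{sec5} gives applications and shows which restrictions are necessary.

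\section{A frequency-dependent decomposition into pixels}\label{sec2}

In this section we construct the unconditional decomposition on which all later estimates rest. Throughout, $d\ge2$, $D:=d-1$, $U:=[0,1)^D$ and $1<p<\infty$. The positive constants $C,c$, and those implicit in $\asymp$, depend only on $p$ and $d$. None of the functions or operators that we define depends on $p$. We use complex scalars; the real case follows because all generators will be real.

Fourier transforms are taken in $y$ only, $\hat f(x,\omega)=\int f(x,y)\ex^{-2\pi\im\omega y}\,dy$, and $P_Z$ is the multiplier with symbol $\one_Z$. The operator $\E_m$ averages in $x$ over dyadic cubes of side $2^{-m}$, and $\D_m:=\E_m-\E_{m-1}$. Operators in $x$ commute with operators in $y$. Null sets are ignored.

\subsection{Square function estimates}

We write $\|(f_\alpha)\|_{p,2}:=\|(\sum_\alpha|f_\alpha|^2)^{1/2}\|_p$. A set of operators has \emph{square bound} $\kappa$ if $\|(A_\alpha f_\alpha)\|_{p,2}\le\kappa\|(f_\alpha)\|_{p,2}$ for every sequence $(A_\alpha)$ of its members, repetitions allowed. Square bounds multiply under composition, and pass from one group of variables to $\R^d$ by Fubini's theorem. We use three classical facts; see \cite{FS,Gra}.

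\begin{enumerate}
\item[(S1)] Each of the following sets has square bound $C$:
\begin{itemize}
\item multiplications by functions of modulus at most $1$;
\item the Hardy--Littlewood maximal operator $M$, in $x$ or in $y$;
\item Haar multipliers in $x$ with coefficients of modulus at most $1$, including all $\E_m$ and $\D_m$;
\item Fourier multipliers in $y$ whose supremum and total variation are at most $1$;
\item Fourier multipliers in $y$ of modulus at most $1$ that are constant on each interval $\pm(\frac13 2^m,\frac13 2^{m+1})$.
\end{itemize}
The last three are the $\ell^2$-valued theorems of Paley, M.~Riesz and Littlewood--Paley.
\item[(S2)] If the $f_\alpha$ lie in the closed spans of disjoint groups of summands of an unconditional decomposition of $L^p$, then $\|\sum_\alpha f_\alpha\|_p\asymp\|(f_\alpha)\|_{p,2}$. This follows from Khintchine's inequality.
\item[(S3)] Suppose that a set of linear operators has square bound $C(p,d)$ for every $1<p<\infty$, and that its members have $L^2$ norm at most $\tau$. Then it has square bound $C\tau^c$. This follows by interpolation of the spaces $L^p(\ell^2)$.
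\end{enumerate}

We call a partition $\mathcal P$ of $\R$ into intervals \emph{admissible} if the multipliers of modulus at most $1$ that are constant on its intervals, together with their dyadic dilates, have square bound $C$. Averaging over signs then gives
\begin{equation}\label{LP}
\|(f_\alpha)_\alpha\|_{p,2}\asymp\big\|(P_{2^{j_\alpha}I}f_\alpha)_{\alpha,\ I\in\mathcal P}\big\|_{p,2}
\end{equation}
for arbitrary integers $j_\alpha$. The next lemma is a form of a result of \cite{SS}.

\begin{Lemma}\label{refine}
Let $\mathcal P$ be admissible. Split each of its intervals into at most two parts, and cut each part further at points whose distances from one of its endpoints belong to $\{\frac13 2^m:m\in\Z\}$. The resulting partition is admissible.
\end{Lemma}

\begin{proof}
Consider a multiplier for the new partition, dilated by $2^j$. On each of the two parts of $2^jI$, $I\in\mathcal P$, it agrees with a translate of a multiplier of the last type in (S1). Translating a symbol amounts to conjugating by a modulation. So by (S1) the restrictions of these multipliers to the intervals $2^jI$ have square bound $C$. Now apply \eqref{LP} for $\mathcal P$ to the inputs and to the outputs.
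\end{proof}

\subsection{Cells and atoms}

For $r\ge1$ we set
\begin{equation}\label{param}
\eps_r:=\tfrac13\,2^{1-r^2},\qquad B_r:=\{\xi:\eps_{r+1}<|\xi|<\eps_r\},\qquad N_r:=6r^2 .
\end{equation}
The bands $B_r$ partition $(-\frac13,\frac13)$. For $z=\pm2^j$, the two components of $z(1+B_r)$ are called the \emph{cells} with \emph{centre} $z$ and \emph{rank} $r$. The one closer to $0$ is \emph{inner} and the other is \emph{outer}. A cell has \emph{octave} $m$ if it lies in $\{2^{m-1}<|\omega|<2^m\}$. Thus an inner cell with centre $\pm2^j$ has octave $j$, and an outer one has octave $j+1$.

The cells refine the intervals $\pm(\frac23 2^j,\frac43 2^j)$ as in Lemma \ref{refine}, so they form an admissible partition of $\R$. Every set $2^jB_r$ is a union of cells.

Let $\rho_m(x):=(-1)^{\lfloor 2^mx_1\rfloor}$. This function is constant on dyadic cubes of side $2^{-m}$ and has mean zero on larger ones. For a cell $J$ of octave $m$ and rank $r$, take the indicators of all dyadic cubes of side $2^{-m-r}$, which we call pixels, and the Haar functions of all dyadic cubes of side at most $2^{-m-r}$. Multiplying each of them by $\rho_{m+N_r}$, we obtain an orthogonal basis $\mathcal U_J$ of $L^2(\R^D)$. The spaces
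\[
\{u(x)F(y):\ F\in P_JL^p(\R)\},\qquad J\text{ a cell},\quad u\in\mathcal U_J,
\]
will be called \emph{atoms}.

\begin{Lemma}\label{atoms}
The atoms form an unconditional decomposition of $L^p(\R^d)$. So do the ranges of the operators $P_J$, and the ranges of the operators $\D_mP_J$, where $m\in\Z$ and $J$ is a cell.
\end{Lemma}

\begin{proof}
Each of the three families has dense span. A choice of signs for the atoms defines an operator $\sum_JA_JP_J$, where
\[
A_J=\rho_{m+N_r}\,(\sigma_J\E_{m+r}+H_J)\,\rho_{m+N_r},
\]
$\sigma_J(x)=\pm1$ is constant on pixels, and $H_J$ is a Haar multiplier with coefficients $0,\pm1$. By \eqref{LP} and (S1),
\[
\Big\|\sum_JA_JP_Jf\Big\|_p\asymp\|(A_JP_Jf)\|_{p,2}\le C\|(P_Jf)\|_{p,2}\asymp\|f\|_p .
\]
In the other two cases $A_J$ is itself a Haar multiplier, and the same estimate applies.
\end{proof}

Next we sort the members of $\mathcal U_J$ into families of lattice translates. For $e\in\{0,1\}^D$ and $s\ge1$ let
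\[
\chi^e_s:=\one_{e/2+2^{-s}U},\qquad \pi^e_s:=2^{Ds}\chi^e_s .
\]
Let $h^e$, $e\ne0$, be the Haar functions of $U$, with $|h^e|=\one_U$. For $n\ge0$ define
\begin{equation}\label{udef}
u^e_{r,n}:=\begin{cases}\rho_{N_r-n}\,\chi^e_{r-n}&\text{if }0\le n<r,\\ \rho_{N_r-n}\,h^e&\text{if }n\ge r,\end{cases}
\end{equation}
where $e=0$ is allowed only when $n=0$.

A point of $2^{-r}\Z^D$ either lies in $\frac12\Z^D$, or lies in $2^{-n-1}\Z^D\setminus2^{-n}\Z^D$ for exactly one $1\le n<r$. So it can be written uniquely as $2^{-n}(k+e/2)$ with $0\le n<r$ and $e$ as above. Applying this to the corners of the pixels, we find that for a cell $J$ of octave $m$ and rank $r$, up to signs and without repetition,
\begin{equation}\label{relabel}
\mathcal U_J=\{u^e_{r,n}(2^{m+n}x-k):\ n\ge0,\ e,\ k\in\Z^D\}.
\end{equation}

\section{Signed generators and their partial sums}\label{sec3}

In this section we assemble the atoms into the dilates and translates of $2^d-1$ signed functions. Both of the sets
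\[
\Omega_0:=\{\tfrac12<|\omega|<1\},\qquad\Omega_1:=(-\tfrac12,\tfrac12)
\]
are fundamental domains for $\R/\Z$. The first consists of the cells of octave $0$, and the second of the cells of octave $-n$, $n\ge1$.

\subsection{Definition and decay}

The function $\Lambda(t):=(5+\log(1/t))^{-4}$, with $\Lambda(0):=0$, is increasing and concave on $[0,1]$. For an interval $I$ of length at most $1$ let $\beta_I(\omega):=\Lambda(\dist(\omega,\R\setminus I))$. Fix a real even Schwartz function $b$ with $\hat b=1$ on $[-1,1]$ and $\hat b=0$ outside $[-2,2]$. Define $b_s$ by
\[
\hat b_1:=\beta_{(-1/3,1/3)},\qquad \hat b_s(\xi):=\hat b(\xi/\eps_s)\quad(s\ge2).
\]

For $e\in\{0,1\}^D$ we define $\theta^e$, with spectrum in $\Omega_0$, by
\begin{equation}\label{theta}
\hat\theta^e(x,\omega):=\begin{cases}
r^{-2}\rho_{N_r}(x)\,\pi^e_r(x)\,\hat b_r(1-|\omega|)&\text{on an inner cell of rank }r,\\
u^e_{r,0}(x)\,\beta_J(\omega)&\text{on an outer cell }J\text{ of rank }r.
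\end{cases}
\end{equation}
The part of $\theta^e$ coming from the outer cells is denoted by $\theta^e_{\rm out}$. For $e\ne0$ we define $\vartheta^e$, with spectrum in $\Omega_1$, by
\begin{equation}\label{vartheta}
\hat\vartheta^e(x,\omega):=u^e_{r,n}(x)\,\beta_J(\omega)\qquad\text{on a cell }J\text{ of rank }r\text{ and octave }-n .
\end{equation}
These $2^D+(2^D-1)=2^d-1$ functions are the \emph{signed generators}. They are real, because their transforms are real and even in $\omega$.

\begin{Lemma}\label{decay}
Let $w(y):=(1+|y|)^{-1}\log^{-2}(2+|y|)$. There is an absolute constant $C_1$ such that
\[
|b_1|\le C_1w,\qquad|\theta^e_{\rm out}(x,y)|\le C_1\chi^e_1(x)w(y),\qquad|\vartheta^e(x,y)|\le C_1\one_U(x)w(y).
\]
All signed generators belong to $L^p(\R^d)$.
\end{Lemma}

\begin{proof}
We first show that $|\check\beta_I(y)|\le C\tau\Lambda(\tau)$, where $\tau=\min(|I|,1/|y|)$. This is immediate if $\tau=|I|$. Otherwise an integration by parts gives
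\[
2\pi|y|\,|\check\beta_I(y)|\le2\Big|\int_0^{|I|/2}\Lambda'(t)\ex^{2\pi\im yt}\,dt\Big|\le2\Lambda(\tau)+C\tau\Lambda'(\tau)\le C\Lambda(\tau).
\]
Here we have split the integral at $\tau$ and used that $\Lambda'$ is positive and decreasing. The bound for $b_1$ follows.

A cell in $(-1,1)$ with centre $\pm2^{-\nu}$ and rank $r$ has length less than $2^{-\nu-r^2}$, and at most $4m$ such cells have $\nu+r^2=m$. With $\tau_m=\min(2^{-m},1/|y|)$ we get
\[
\sum_{J\subset(-1,1)}|\check\beta_J(y)|\le C\sum_{m\ge1}m\,\tau_m\Lambda(\tau_m)\le Cw(y),
\]
which proves the other two bounds. Finally, the inner cells of rank $r$ contribute at most $C2^{Dr}\eps_r^{1-1/p}$ to $\|\theta^e\|_p$, and this is summable.
\end{proof}

\subsection{Separation of frequencies}

Fix a signed generator $\Theta$, and let $\Omega$ be the corresponding set $\Omega_0$ or $\Omega_1$. The profile $|\hat\Theta(\cdot,\omega)|$ varies without bound as $\omega$ runs through $\Omega$. We record it by a label $\lambda(\omega)=(\lambda_1,\lambda_2)\in\Z^2$, and show that frequencies with very different labels hardly interact.

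The first coordinate describes the dependence on $x$. On a cell of rank $r$ and octave $-n$ it is defined as follows, together with a family of functions $v_s$.
\begin{itemize}
\item If $\Theta=\vartheta^e$, then $\lambda_1:=\max(r-n,0)$. We put $v_0:=\one_U$ and $v_s:=\chi^e_s$ for $s\ge1$.
\item If $\Theta=\theta^e$, then $\lambda_1:=r$ on inner cells and $\lambda_1:=1-r$ on outer cells. We put $v_r:=r^{-2}\pi^e_r$ and $v_{1-r}:=\chi^e_r$ for $r\ge1$.
\end{itemize}
For the second coordinate, let $\delta(\omega)$ be the distance modulo $1$ from $\omega$ to the endpoints of those cells of $\Omega$ on which a factor $\beta_J$ occurs. We put $\lambda_2:=t$ if $\eps_{t+1}<\delta(\omega)\le\eps_t$.

On the inner cells of rank $r\ge2$ in \eqref{theta}, the factor depending on $\omega$ equals $1$, and $\lambda_2=1$. Everywhere else in \eqref{theta} and \eqref{vartheta} this factor equals $\Lambda(\delta(\omega))\asymp\lambda_2^{-8}$. Hence
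\begin{equation}\label{profile}
|\hat\Theta(x,\omega)|=V_{\lambda(\omega)}(x)\,\mu(\omega),\qquad V_\lambda:=\lambda_2^{-8}v_{\lambda_1},\qquad\mu\asymp1 .
\end{equation}

Cut every cell of $\Omega$ at its midpoint, and at the distances $\eps_t$ from the nearer endpoint. By Lemma \ref{refine} the resulting \emph{subcells}, with the cells outside $\Omega$, form an admissible partition. On each subcell $\lambda$ is constant and $\mu$ is monotone.

The functions $V_\lambda$ are multiples of the indicators of nested cubes. Their heights and sides change by bounded factors when a coordinate of $\lambda$ changes by one. Writing $|\cdot|$ for the maximum norm, we therefore have
\begin{equation}\label{compare}
V_\lambda\le C^{1+|\lambda-\lambda'|}\,MV_{\lambda'} .
\end{equation}
Let $Z_\lambda\subset\Omega$ be the set of frequencies with label $\lambda$.

\begin{Lemma}\label{separation}
If $i:=|\lambda-\lambda'|\ge3$, then
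\[
\int_{Z_\lambda}\int_{Z_{\lambda'}}\frac{d\omega'\,d\omega}{\dist(\omega-\omega',\Z)^2}\le C\,2^{-i^2/9}.
\]
\end{Lemma}

\begin{proof}
If $A,A'\subset\Omega$ are at distance at least $\eta$ modulo $1$, then the integral over $A\times A'$ is at most $2|A|/\eta$. By symmetry it suffices to treat three cases.

Suppose first that $\lambda_2=t$ and $\lambda_2'=t-i$. Each cell meets $Z_\lambda$ in measure at most $2\eps_t$, so the count of cells in the proof of Lemma \ref{decay} gives $|Z_\lambda|\le Ct^4\eps_t$. Since $\delta$ is $1$-Lipschitz, the two sets are at distance at least $\eps_{t-i+1}/2$. As $t>i$, the integral is at most
\[
Ct^4\eps_t/\eps_{t-i+1}\le Ct^42^{-(i-1)t}\le C2^{-(i-2)i}.
\]

Suppose next that $\Theta=\vartheta^e$, $\lambda_1=s$ and $\lambda_1'=s-i\ge0$. A cell with centre $z=\pm2^{-\nu}$, $\nu\ge1$, has $n=\nu$ or $n=\nu-1$. If it meets $Z_\lambda$, its rank is at least $\nu+s-1$, so it lies within $2^{-\nu}\eps_{\nu+s-1}$ of $z$. On the other hand, points of $\Omega$ within $2^{-\nu}\eps_{\nu+s-i+1}$ of $z$ modulo $1$ have rank at least $\nu+s-i+1$ and $n\le\nu$. So they are not in $Z_{\lambda'}$. The integral is thus at most
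\[
C\sum_{\nu\ge1}\eps_{\nu+s-1}/\eps_{\nu+s-i+1}\le C\sum_{\nu\ge1}2^{-(i-2)^2-2\nu}.
\]

Suppose finally that $\Theta=\theta^e$ and $|\lambda_1-\lambda_1'|=i$. Modulo $1$, the inner cells of rank $r$ fill $B_r$ and the outer ones fill $\frac12+\frac12B_r$. If the two labels belong to cells of the same kind, of ranks $r$ and $r-i$, the integral is at most $C\eps_r/\eps_{r-i+1}\le C2^{-(i-1)^2}$. Otherwise the two ranks add up to $i+1\ge4$. The sets are then at distance at least $1/8$, and one of them has measure at most $C2^{-i^2/4}$.
\end{proof}

\subsection{Partial sums on all levels at once}

Let $J\subset\Omega$ be a cell of rank $r$ and octave $-n$. By \eqref{relabel}, the function $P_{2^jJ}\Theta_{j,k,l}$ lies in the atom given by the cell $2^jJ$ and the function $u^e_{r,n}(2^jx-k)$. This atom does not depend on $l$, and every atom arises from exactly one quadruple $(\Theta,j,k,J)$.

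\begin{Theorem}\label{signed}
For each signed generator $\Theta$ and each $(j,k)$, the closed span of $\{\Theta_{j,k,l}:l\in\Z\}$ in $L^p$ equals the closed span of the atoms $(\Theta,j,k,J)$, $J\subset\Omega$. Moreover, for all intervals $H_{j,k}\subset\Z$ and all finitely supported coefficients,
\begin{equation}\label{trunc}
\Big\|\sum_{\Theta,j,k}\ \sum_{l\in H_{j,k}}c^\Theta_{j,k,l}\Theta_{j,k,l}\Big\|_p\le C\,\Big\|\sum_{\Theta,j,k,l}c^\Theta_{j,k,l}\Theta_{j,k,l}\Big\|_p .
\end{equation}
\end{Theorem}

\begin{proof}
In the first assertion one inclusion is clear. For the other we may take $j=0$ and $k=0$. On a cell $J\subset\Omega$ we have $\hat\Theta=u(x)\gamma(\omega)$, where $\gamma$ is positive and locally Lipschitz. Let $\hat F\in C_c^\infty(J)$. Then $\hat F/\gamma$, extended by zero to $\Omega$ and then periodically, is Lipschitz. So it has an absolutely convergent Fourier series $\sum_lc_l\ex^{-2\pi\im l\omega}$, and $\sum_lc_l\Theta_{0,0,l}=u(x)F(y)$ in $L^p$. Such functions are dense in the atom.

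By Lemma \ref{atoms} it suffices to prove \eqref{trunc} for one generator $\Theta$, and we may assume the intervals finite. Let $f=\sum c_{j,k,l}\Theta_{j,k,l}$, and define $F_{j,k}$ by
\[
\hat F_{j,k}(\omega)=\one_\Omega(\omega)\sum_lc_{j,k,l}\,\ex^{-2\pi\im l\omega}.
\]
By (S2), $\|f\|_p$ is comparable to the $\|\cdot\|_{p,2}$ norm of the components of $f$ in the atoms. For fixed $x$, we split these components into subcells by \eqref{LP}, remove the factor $\mu$ of \eqref{profile} by (S1), and merge subcells with equal labels by \eqref{LP}. This gives
\begin{equation}\label{norm}
\|f\|_p\asymp\Big\|\Big(V_\lambda(2^jx-k)\,(P_{Z_\lambda}F_{j,k})(2^jy)\Big)_{j,k,\lambda}\Big\|_{p,2}.
\end{equation}

For a finite interval $H\subset\Z$ let
\[
K_HF:=\sum_{l\in H}\langle F,b(\cdot-l)\rangle\,b(\cdot-l).
\]
We have $\langle F_{j,k},b(\cdot-l)\rangle=c_{j,k,l}$, because $\Omega$ is a fundamental domain on which $\hat b=1$. Truncating the coefficients therefore replaces $F_{j,k}$ by $P_\Omega K_{H_{j,k}}F_{j,k}$.

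Fix $i\in\Z^2$, and consider the operators $P_{Z_{\lambda+i}}K_HP_{Z_\lambda}$ for all $\lambda$ and $H$, together with their dyadic dilates. They have square bound $C$, since $|K_HF|\le CMF$ and the $Z_\lambda$ are unions of subcells. On the Fourier side the kernel of $P_{Z_{\lambda+i}}K_HP_{Z_\lambda}$ is $\sum_{l\in H}\ex^{-2\pi\im l(\omega-\omega')}$, restricted to $Z_{\lambda+i}\times Z_\lambda$. Its modulus is at most $1/\dist(\omega-\omega',\Z)$. For $|i|\ge3$, Lemma \ref{separation} thus bounds the Hilbert--Schmidt norm by $C2^{-|i|^2/18}$. By (S3), these operators have square bound $C2^{-c|i|^2}$.

Now apply \eqref{norm} to the truncated sum, insert $F_{j,k}=\sum_\lambda P_{Z_\lambda}F_{j,k}$, and group the terms by the difference $i$ of the two labels. The left side of \eqref{trunc} is then at most
\[
C\sum_{i\in\Z^2}\Big\|\Big(V_{\lambda+i}(2^jx-k)\,(P_{Z_{\lambda+i}}K_{H_{j,k}}P_{Z_\lambda}F_{j,k})(2^jy)\Big)_{j,k,\lambda}\Big\|_{p,2}.
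\]
For fixed $y$, \eqref{compare} and (S1) let us replace $V_{\lambda+i}$ by $V_\lambda$ at the cost of a factor $C^{1+|i|}$. For fixed $x$ we then use the square bound just proved. By \eqref{norm}, the total is at most $\sum_iC^{1+|i|}2^{-c|i|^2}\|f\|_p\le C\|f\|_p$.
\end{proof}

\section{Multi-level analysis with non-negative mother wavelets}\label{sec4}

In this section we replace the signed generators by non-negative ones and show that the basis property survives.

\subsection{The non-negative generators}

With $\sinc t=\sin(\pi t)/(\pi t)$, let
\[
a(y):=\sum_{m\ge1}m^{-2}2^{-m}\sinc^2(2^{-m}y),\qquad\text{so that}\qquad\hat a(\xi)=\sum_{m\ge1}m^{-2}(1-2^m|\xi|)_+ .
\]
The function $a$ is integrable, and $cw(y)\le a(y)\le C/(1+|y|)$. For the lower bound, keep only the least $m\ge1$ with $2^m\ge2|y|$.

Put $a_s(y):=C_0\,\eps_s\,a(\eps_sy)$. By Lemma \ref{decay} and the rapid decay of $b$, we can fix $C_0$, independently of $p$, so that $a_s\ge4|b_s|$ for all $s\ge1$ and $a_1\ge3C_1w$. We define
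\begin{align}
\psi^e(x,y)&:=\theta^e_{\rm out}(x,y)+\sum_{s\ge1}s^{-2}\pi^e_s(x)\Big(a_s(y)+2\rho_{N_s}(x)\,b_s(y)\cos2\pi y\Big),&& e\in\{0,1\}^D,\label{psi}\\
\varphi^e&:=\vartheta^e+\sum_{e'\in\{0,1\}^D}\psi^{e'},&& e\ne0.\label{phi}
\end{align}

\begin{Lemma}\label{positive}
The $2^d-1$ functions $\psi^e$, $\varphi^e$ are non-negative, non-zero and integrable, and they vanish outside $U\times\R$. For each $0<\eta\le1$ they are bounded by $C_\eta(1+|y|)^{-1+\eta}$.
\end{Lemma}

\begin{proof}
The bracket in \eqref{psi} lies between $a_s/2$ and $3a_s/2$. Keeping only the term $s=1$ and using Lemma \ref{decay}, we get $\psi^e\ge\chi^e_1(a_1-C_1w)\ge2C_1\chi^e_1w$. Since $\sum_e\chi^e_1=\one_U$, it follows that $\varphi^e\ge C_1\one_Uw$.

The $s$-th term of \eqref{psi} has integral at most $Cs^{-2}$, and it is bounded by
\[
C2^{Ds}\min(\eps_s,1/|y|)\le C2^{Ds}\eps_s^\eta(1+|y|)^{-1+\eta}.
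\]
Both bounds are summable in $s$. The terms $\theta^e_{\rm out}$ and $\vartheta^e$ are controlled by the integrable function $w$.
\end{proof}

The difference $g^e:=\psi^e-\theta^e$ has spectrum in $(-\frac13,\frac13)+\{-1,0,1\}$. For $\xi\in B_r$, the supports of $\hat a_s$ and $\hat b_s$ give
\begin{equation}\label{ghat}
\hat g^e(x,\xi)=\sum_{s=1}^rs^{-2}\pi^e_s(x)\,\hat a_s(\xi),\qquad
\hat g^e(x,\xi\pm1)=\sum_{s=1}^{r+1}s^{-2}\rho_{N_s}(x)\,\pi^e_s(x)\,\hat b_s(\xi),
\end{equation}
where the term $s=r$ is to be omitted from the second sum if $|\xi\pm1|<1$.

\subsection{The correction operator}

We now construct an operator $T$ that sends $\theta^e_{j,k,l}$ to $g^e_{j,k,l}$. Let $I_{j,r}$ be the union of the two inner cells of rank $r$ with centres $\pm2^j$, and let
\[
S_{j,r}:=2^{-j}\big(\tfrac12\Z^D+2^{-r}U\big),\qquad G_{j,r}:=\one_{S_{j,r}}\,\E_{j+r}\,\rho_{j+N_r}.
\]
Here functions stand for the corresponding multiplication operators. The operator
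\[
\Pi_r:=\sum_{j\in\Z}\rho_{j+N_r}G_{j,r}P_{I_{j,r}}
\]
is the projection onto the atoms whose cell is inner of rank $r$ and which have $n=0$ in \eqref{relabel}. We put $\Pi:=\sum_r\Pi_r$. By Lemma \ref{atoms}, all these projections have norm at most $C$.

In the variable $x$ we use the operators
\[
X_{j,r,s}:=\E_{j+s}G_{j,r}\quad(1\le s\le r),\qquad X_{j,r,r+1}:=2^D\one_{S_{j,r+1}}G_{j,r}.
\]
They send $(\rho_{N_r}\pi^e_r)(2^jx-k)$ to $\pi^e_s(2^jx-k)$. For $s\le r$, the set $S_{j,r}$ fills at most the fraction $2^{-D(r-s)}$ of a dyadic cube of side $2^{-j-s}$. Hence $\|X_{j,r,s}\|_{L^2\to L^2}\le2^{-D(r-s)/2}$ by the Cauchy--Schwarz inequality. By (S1) and (S3), for each $i\ge-1$,
\begin{equation}\label{Xbound}
\text{the operators }X_{j,r,s}\text{ with }r-s=i\text{ have square bound }C2^{-ci}.
\end{equation}

In the variable $y$ we use the following symbols on $B_r$:
\[
\gamma^0_{r,s}:=\frac{r^2\,\hat a_s}{s^2\,\hat b_r}\quad(1\le s\le r),\qquad\gamma^{\pm1}_{r,s}:=\frac{r^2\,\hat b_s}{s^2\,\hat b_r}\quad(1\le s\le r+1),
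\]
except that $\gamma^{\pm1}_{r,r}(\xi):=0$ if $|\xi\pm1|<1$. The division causes no difficulty. For $r\ge2$ we have $\hat b_r=1$ on $B_r$, while for $r=1$ the numerators other than $\hat b_1$ vanish for $|\xi|>1/6$. So the supremum and the variation of each symbol are at most $C(r-s+2)^2$.

For $\sigma\in\{-1,0,1\}$ define $Y^\sigma_{j,r,s}$ by
\[
\widehat{Y^\sigma_{j,r,s}F}\big(2^j(\xi+\sigma)\big):=\gamma^\sigma_{r,s}(\xi)\,\hat F\big(2^j(\xi-\sgn\xi)\big),\qquad\xi\in B_r,
\]
the transform being zero at all other frequencies. This operator depends only on $P_{I_{j,r}}F$, and on each of the two cells it is a multiplier followed by a modulation. By (S1),
\begin{equation}\label{Ybound}
\text{the operators }Y^\sigma_{j,r,s}\text{ with }r-s=i\text{ have square bound }C(i+2)^2.
\end{equation}

Finally we set $T:=T'+T''$, where
\begin{equation}\label{Tdef}
T':=\sum_{j,r}\sum_{s=1}^rX_{j,r,s}Y^0_{j,r,s},\qquad
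T'':=\sum_{j,r}\sum_{\sigma=\pm1}\sum_{s=1}^{r+1}\rho_{j+N_s}X_{j,r,s}Y^\sigma_{j,r,s}.
\end{equation}
On a finite sum of elements of atoms, only finitely many terms are non-zero.

\begin{Lemma}\label{bounded}
The operator $T$ extends to a bounded operator on $L^p(\R^d)$. It satisfies $T=T\Pi$ and
\begin{equation}\label{action}
(I+T)\,\theta^e_{j,k,l}=\psi^e_{j,k,l},\qquad(I+T)\,\vartheta^e_{j,k,l}=\vartheta^e_{j,k,l}.
\end{equation}
\end{Lemma}

\begin{proof}
We first treat $T''$. Fix $\sigma=\pm1$ and $i=r-s$. The term with indices $(j,r)$ produces frequencies in $\sigma2^j(1+B_r)$, and these sets are disjoint unions of cells. By (S2), \eqref{Xbound} and \eqref{Ybound}, the sum of these terms applied to $f$ has norm at most
\[
C(i+2)^22^{-ci}\,\|(P_{I_{j,r}}f)_{j,r}\|_{p,2}\le C(i+2)^22^{-ci}\|f\|_p .
\]
This is summable over $i\ge-1$.

In $T'$ the output frequencies $2^jB_r$ overlap, so we also separate the scales in $x$. Put $\widetilde Y_{j,r,t}:=\sum_{s=t}^rY^0_{j,r,s}$. For $r-t=i$ these operators have square bound $C(i+2)^3$. Since $X_{j,r,t}-X_{j,r,t-1}=\D_{j+t}X_{j,r,t}$ for $2\le t\le r$, summation by parts gives
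\begin{equation}\label{parts}
T'=\sum_{j,r}X_{j,r,1}\widetilde Y_{j,r,1}+\sum_{j,r}\sum_{t=2}^r\D_{j+t}X_{j,r,t}\widetilde Y_{j,r,t}.
\end{equation}

In the first sum, fix $r$ and the residue of $j$ modulo $2r+1$. The sets $2^jB_r$ are then disjoint, because $\eps_r/\eps_{r+1}=2^{2r+1}$. The argument used for $T''$ bounds the norm of the first sum by $C\sum_rr^42^{-cr}$.

In the second sum, fix $i=r-t$. The term with indices $(j,r)$ takes values in the range of $\D_{j+r-i}P_{2^jB_r}$. If $j+r=j'+r'$ and $r'>r$, then $j'<j$, so $2^{j'}B_{r'}$ is disjoint from $2^jB_r$. Hence these ranges are spanned by disjoint groups of summands of the last decomposition in Lemma \ref{atoms}. By (S2) again, the norm of the second sum is at most $C\sum_i(i+2)^32^{-ci}$. Thus $T$ is bounded.

Each term of \eqref{Tdef} has the right factor $G_{j,r}P_{I_{j,r}}$, so $T=T\Pi$. The atoms occurring in $\vartheta^e_{j,k,l}$ have $n\ge1$, and hence $T\vartheta^e_{j,k,l}=0$.

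For the remaining identity we may take $j=0$, since $T$ commutes with dyadic dilations. For $\xi\in B_r$, the transform of $\theta^e_{0,k,l}$ at the frequency $\xi-\sgn\xi$ is
\[
r^{-2}(\rho_{N_r}\pi^e_r)(x-k)\,\hat b_r(\xi)\,\ex^{-2\pi\im l\xi}.
\]
Applying \eqref{Tdef} and comparing with \eqref{ghat}, we obtain $T\theta^e_{0,k,l}=g^e_{0,k,l}$.
\end{proof}

The oscillating factors $\rho_{N_r}$ were introduced for the next lemma. They force $\Pi T$ to lower the rank.

\begin{Lemma}\label{invertible}
The operator $I+T$ is invertible on $L^p(\R^d)$.
\end{Lemma}

\begin{proof}
We first show that $\Pi T''=0$. The term of $T''$ with indices $(j,r,\sigma,s)$ produces frequencies in one outer cell, where $\Pi$ vanishes, and in one cell of $I_{j,r}$. On the latter its symbol is zero if $s=r$. If $s\ne r$, then $N_s\ne N_r$ and $N_r>r+1$, so $\rho_{j+N_r}\rho_{j+N_s}$ has mean zero on the dyadic cubes of side $2^{-j-r-1}$. The functions in the range of $X_{j,r,s}$ are constant on these cubes. Therefore $G_{j,r}\,\rho_{j+N_s}X_{j,r,s}=0$.

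Next we consider $\Pi X_{j,r,s}Y^0_{j,r,s}$. By \eqref{param}, the set $I_{m,r'}$ meets $2^jB_r$ only if
\begin{equation}\label{range}
j-(r+1)^2\le m<j-r^2 .
\end{equation}
If $r'\ge r$, then $m+N_{r'}\ge j-(r+1)^2+6r^2>j+r$, and also $m+N_{r'}>m+r'$. The functions in the range of $X_{j,r,s}$ are constant on cubes of side $2^{-j-r}$, so $G_{m,r'}X_{j,r,s}=0$. Writing $R_r:=\Pi T\Pi_r$, we conclude that
\begin{equation}\label{triangular}
R_{r'}R_r=0\qquad\text{whenever }r'\ge r .
\end{equation}

If $r'<r$, then \eqref{range} gives $m+r'\le j$, and hence
\[
|G_{m,r'}X_{j,r,s}f|\le\E_{m+r'}\big(\one_{S_{j,r}}|f|\big).
\]
The set $S_{j,r}$ fills the fraction $2^{-D(r-1)}$ of each cube over which we average here. So $G_{m,r'}X_{j,r,s}$ has $L^2$ norm at most $2^{-(r-1)/2}$. The sets $I_{m,r'}$ are disjoint, and Plancherel's theorem yields
\[
\|\Pi X_{j,r,s}Y^0_{j,r,s}f\|_2\le C\,(r/s)^2\,2^{-r/2}\,\|P_{I_{j,r}}f\|_2 .
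\]
We sum over $s$ and $j$. Each frequency lies in at most $2r+1$ of the sets $2^jB_r$, so $\|R_r\|_{L^2\to L^2}\le Cr^32^{-r/2}$. The operators $R_r$ are uniformly bounded on every $L^p$ by Lemma \ref{bounded}. Interpolation therefore gives $\|R_r\|_{L^p\to L^p}\le C2^{-cr}$.

Let $R:=\Pi T\Pi=\sum_rR_r$. By \eqref{triangular}, $R^N$ is the sum of the products $R_{r_1}\cdots R_{r_N}$ with $r_1<\dots<r_N$. Consequently, in the operator norm on $L^p$,
\[
\sum_{N\ge0}\|R^N\|\le\prod_{r\ge1}(1+\|R_r\|)<\infty .
\]
Since $T=T\Pi$, we have $T^{N+1}=TR^N$. So the Neumann series $\sum_N(-T)^N$ converges in norm.
\end{proof}

\subsection{The main theorem}

We call an enumeration of the triples $(j,k,l)$ \emph{natural} if each of its initial segments meets each line $\{j\}\times\{k\}\times\Z$ in an interval, possibly empty. For example, any enumeration by increasing $|j|+|k|+|l|$ is natural. The preceding lemmas lead to the following result.

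\begin{Theorem}\label{main}
Let $d\ge2$. There are non-negative functions $\Psi^1,\dots,\Psi^{2^d-1}$ on $\R^d$, each of integral one, which vanish outside $[0,1)^{d-1}\times\R$ and satisfy $\Psi^q(x,y)\le C_\eta(1+|y|)^{-1+\eta}$ for every $\eta>0$, such that the following hold for every $1<p<\infty$.
\begin{enumerate}[\rm(i)]
\item Take any natural enumeration of the triples $(j,k,l)$, and for each triple list the functions $\Psi^1_{j,k,l},\dots,\Psi^{2^d-1}_{j,k,l}$. The resulting sequence is a Schauder basis of $L^p(\R^d)$.
\item Let $W_j$ be the closed span of the functions of level $j$. Every $f\in L^p(\R^d)$ has a unique expansion $f=\sum_{j\in\Z}f_j$ with $f_j\in W_j$. It converges unconditionally and satisfies \eqref{LPmain}. The same holds for the finer decomposition into the closed spans $W_{j,k}$ of the functions with given $j$ and $k$.
\end{enumerate}
\end{Theorem}

\begin{proof}
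Let the $\Psi^q$ be the functions $\psi^e$ and $\varphi^e$, divided by their integrals. Lemma \ref{positive} gives the pointwise properties.

For a triple $\alpha=(j,k,l)$, let $L_\alpha$ be the span of the functions $\Psi^q_\alpha$, and let $L^0_\alpha$ be the span of the functions $\theta^e_\alpha$ and $\vartheta^e_\alpha$. The latter are non-zero and belong to disjoint groups of atoms, so $\dim L^0_\alpha=2^d-1$. By \eqref{phi}, $L_\alpha$ is also spanned by the $\psi^e_\alpha$ and $\vartheta^e_\alpha$. Hence \eqref{action} gives
\[
L_\alpha=(I+T)L^0_\alpha ,
\]
and $I+T$ is an isomorphism of $L^p$ by Lemma \ref{invertible}.

By Theorem \ref{signed} and Lemma \ref{atoms}, the closed spans of $\bigcup_lL^0_{j,k,l}$ form an unconditional decomposition of $L^p$. So do their images $W_{j,k}$, and therefore so do the spaces $W_j$. Together with (S2), this proves (ii). It also shows that the functions $\Psi^q_\alpha$ have dense span.

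To prove (i), let $f=\sum_\alpha f_\alpha$ be a finite sum with $f_\alpha\in L_\alpha$. Applying \eqref{trunc} to $(I+T)^{-1}f$, we see that the sum of the $f_\alpha$ over any initial segment has norm at most $C\|f\|_p$. Subtracting two consecutive such sums gives $\|f_\alpha\|_p\le C\|f\|_p$. The functions $\Psi^q_\alpha$ form a basis of $L_\alpha$, and its basis constant does not depend on $\alpha$, by dilation and translation. So the partial sums that end inside a triple are also at most $C\|f\|_p$ in norm. A sequence of non-zero vectors with dense span and uniformly bounded partial sum operators is a Schauder basis.
\end{proof}

\section{Applications and sharpness}\label{sec5}

In this section we return to the MLA of images, and then examine the restrictions in Theorem \ref{main}.

\subsection{Application to images}

Let $d=2$ and $1<p<\infty$, and let $\mathcal V_m$ be the closed span of the spaces $W_j$ with $j\le m$. These spaces are nested, and $f\in\mathcal V_m$ if and only if $f(2\,\cdot)\in\mathcal V_{m+1}$. By Theorem \ref{main}, the maps $\mathcal I_mf:=\sum_{j\le m}f_j$ are uniformly bounded projections onto $\mathcal V_m$. Hence every image $f\in L^p(\R^2)$ satisfies
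\[
\|f-\mathcal I_mf\|_p\le C\dist(f,\mathcal V_m)\longrightarrow0\qquad(m\to\infty).
\]
This is a multi-level approximation by a positive basis of the kind sought in \cite{CIZ}, with signed coefficients. It is linear, and its three generators do not depend on the image. Passing to a finer level only adds terms and leaves the earlier coefficients unchanged. Any collection of levels, or of columns within levels, can be extracted by a projection of norm at most $C$. We make no claim about the numerical efficiency of this basis.

\subsection{Necessity of the restrictions}

We use the following theorem of Bui and Laugesen \cite{BL}. Let $1\le p<\infty$ and $\Psi\in L^p(\R^d)$. Suppose that $\int\Psi\ne0$ and that the periodization $\sum_{n\in\Z^d}|\Psi(\cdot-n)|$ is locally in $L^p$. Then the functions $\Psi_{j,k,l}$ with $j>0$ have dense span in $L^p(\R^d)$.

\begin{Corollary}
Let $1\le p<\infty$. Suppose that the dilates and translates \eqref{affine} of finitely many non-negative functions form a Schauder basis of $L^p(\R^d)$ in some order. Then:
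\begin{enumerate}[\rm(a)]
\item $p>1$;
\item no generator has compact support, and no generator is bounded by $C\one_U(x)(1+|y|)^{-1-\eta}$ with $\eta>0$;
\item the basis is not unconditional;
\item some non-negative function has a negative coefficient.
\end{enumerate}
\end{Corollary}

\begin{proof}
If (a) or (b) failed, the periodization of some generator $\Psi$ would be locally in $L^p$. Then $\Psi_{0,0,0}$ would lie in the closed span of the other basis functions, which is impossible. Part (c) is the theorem of Powell and Spaeth \cite{PS} quoted in Section \ref{sec1}. It applies because $\R^d$ and $\R$ are isomorphic as measure spaces.

If (d) failed, take a generator $\Psi$ and any $f$ with $0\le f\le\Psi$. At every basis function other than $\Psi$, the coefficients of $f$ and of $\Psi-f$ would be non-negative with sum zero. So $f$ would be a multiple of $\Psi$, which is false for $f=\one_A\Psi$ and a suitable set $A$.
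\end{proof}

In the other direction, Theorem \ref{main} shows that the hypothesis on the periodization cannot be removed from the theorem of Bui and Laugesen when $d\ge2$ and $1<p<\infty$.

\begin{Corollary}
For $d\ge2$ there is a bounded probability density $\Psi$ on $\R^d$ whose functions $\Psi_{j,k,l}$, even with $j$ ranging over all integers, fail to have dense span in $L^p(\R^d)$ for every $1<p<\infty$.
\end{Corollary}

\begin{proof}
Take $\Psi=\Psi^1$. Its dilates and translates are a proper subset of a Schauder basis.
\end{proof}

The other restrictions in Theorem \ref{main} come from the method, and we have not shown them to be necessary. They are the assumption $d\ge2$, the number of generators, and the jumps of the generators in $x$.

\end{document}
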